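# On the convergence of Halpern-type sequences in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaipranop and Saejung treated bilevel equilibrium problems in Hilbert spaces by the following principle: a Halpern-type sequence with vanishing parameters converges strongly once the weak cluster points of its auxiliary sequence lie in the target set. We prove that this principle holds in a real Banach space $X$ if and only if $X$ is reflexive and smooth and the dual space $X^*$ has Opial's property. Among smooth spaces, the same condition characterizes the convergence of Halpern's iteration for all strongly quasi-nonexpansive mappings $T$ with $I-T$ demiclosed at zero. In $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$, one continuous mapping of this kind and one anchor defeat every choice of parameters. If weak cluster points are replaced by asymptotic centers, then the principle holds in every reflexive space with a uniformly Gâteaux differentiable norm, including these $L^p$ spaces. Both positive results follow from a criterion valid in all smooth Banach spaces.

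**MSC:** 47H09; 47J25; 46B20

**Keywords:** Halpern-type sequence; Bilevel equilibrium problem; Opial's property; Asymptotic center; Quasi-nonexpansive mapping

## 1 Introduction

Let $X$ be a real Banach space, and let $C\subset X$ be nonempty, closed, and convex. For $g:C\times C\to\mathbb R$, write
$$\mathrm{EP}(g,C):=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\}.$$
Given a second bifunction $f$, the *bilevel equilibrium problem* asks for a point of $\mathrm{EP}(f,\mathrm{EP}(g,C))$.

Jaipranop and Saejung [9] observed that the Hilbert space methods of Yuying et al. [27] for this problem share a simple structure. A step for the lower level moves $x_n$ to a point $v_n$ that is no farther from any point of $F:=\mathrm{EP}(g,C)$. Then $v_n$ is averaged with a value of a contraction, whose weights tend to zero and have infinite sum. Such sequences are said to be of *Halpern type* [8], after [7]. They converge strongly to a point of $F$ exactly when the weak cluster points of $\{v_n\}$ lie in $F$. Maingé [14] proved an earlier theorem of this kind for quasi-nonexpansive mappings.

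The definition involves only the norm, so one can ask in which Banach spaces this principle survives. The two usual approaches to Halpern's iteration do not answer the question. The first [1, 20, 21] obtains the limit from Reich's theorem [19] on the curve $z_t=tu+(1-t)Tz_t$. It uses the nonexpansiveness of $T$ at points outside $F$, about which a Halpern-type sequence gives no information. The second [15] assumes that a duality mapping is weakly sequentially continuous, which excludes $L^p[0,1]$ for $p\ne2$.

We answer the question completely, and we give a substitute for the principle that also holds in $L^p$.

1. The principle holds in $X$ if and only if $X$ is reflexive and smooth and $X^*$ has Opial's property (Theorem 18).
2. Among smooth spaces, these are exactly the spaces in which Halpern's iteration converges for every strongly quasi-nonexpansive $T$ with $I-T$ demiclosed at zero (Theorem 19). In $L^p[0,1]$, where $1<p<\infty$ and $p\neq2$, no choice of parameters repairs the failure (Theorem 22).
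3. With asymptotic centers in place of weak cluster points, the principle holds in every reflexive space with a uniformly Gâteaux differentiable norm (Theorem 13). If the space is also uniformly convex, this solves bilevel problems whose lower level is given by a generalized nonexpansive mapping with a fixed point (Theorem 14).

The positive results come from one criterion for smooth spaces (Theorem 12). Its proof reverses the customary order: we first show that the iterates form a relatively compact set, and only then identify the limit.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\omega_w\{z_n\}$ for the set of weak limits of subsequences of $\{z_n\}$. The distance from $x$ to a set $K$ is $d(x,K)$, and $t_+:=\max\{t,0\}$. The *duality mapping* is
$$Jx:=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
For $j\in Jx$ and $j'\in J(x+y)$, we have
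$$2\langle y,j\rangle\le\|x+y\|^2-\|x\|^2\le2\langle y,j'\rangle.\tag{2.1}$$

The following facts are standard; see [23]. The space $X$ is *smooth* if $J$ is single-valued. In this case $J$ is norm-to-weak\* continuous, so $(x,y)\mapsto\langle y,Jx\rangle$ is continuous. If the norm is uniformly Gâteaux differentiable, then $J$ is uniformly norm-to-weak\* continuous on bounded sets. Every uniformly smooth space is reflexive and has such a norm. If $X^*$ is strictly convex, then $X$ is smooth.

A space has *Opial's property* [16] if $z_n\rightharpoonup z$ and $y\ne z$ imply
$$\liminf_{n\to\infty}\|z_n-z\|<\liminf_{n\to\infty}\|z_n-y\|.$$

The next definition is that of [8, 9], read in a Banach space. We include in it the condition $\alpha_n\to0$, which is a separate hypothesis there.

**Definition 1** Let $F\subset C$ be nonempty closed convex subsets of $X$. A sequence $\{x_n\}\subset C$ is a *Halpern-type sequence with respect to $F$* if there are a contraction $h:C\to C$ with constant $\kappa<1$, sequences $\{u_n\},\{v_n\},\{w_n\}\subset C$, and sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ such that, for all $n\geq1$ and $p\in F$:

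- (H1) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\limsup_n\beta_n<1$;
- (H2) $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$;
- (H3) $\|u_n-p\|\le\|x_n-p\|$ and $\|v_n-p\|\le\|x_n-p\|$;
- (H4) $\|w_n-p\|\le\|y_n-p\|$, where $y_n:=\alpha_nh(u_n)+(1-\alpha_n)v_n$.

We keep this notation whenever a Halpern-type sequence is given, and we put
$$\gamma_n:=(1-\beta_n)\alpha_n,\qquad \delta_n(p):=\|x_n-p\|-\|v_n-p\|\ge0\quad(p\in F).$$

*Remark 2* We have $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. For $p\in F$,
$$\|x_{n+1}-p\|\le\bigl(1-(1-\kappa)\gamma_n\bigr)\|x_n-p\|+\gamma_n\|h(p)-p\|.$$
Hence all the sequences in Definition 1 are bounded.

**Theorem 3** ([8]; see [9, Theorem 4]) *For a Halpern-type sequence in a Hilbert space, the following are equivalent:*

- (a) *$\{x_n\}$ converges strongly to a point of $F$;*
- (b) *$\omega_w\{v_n\}\subset F$;*
- (c) *$\omega_w\{v_{n_k}\}\subset F$ for every subsequence such that $\delta_{n_k}(p)\to0$ for some $p\in F$.*

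*The limit is then the unique fixed point of $P_F\circ h$, where $P_F$ is the metric projection.*

We also use four known results.

**Lemma 4**

1. ([26]) *Let $a_n\ge0$, $\sum_nt_n=\infty$, and $\limsup_nb_n\le b$, where $b\ge0$. If $t_n\in[0,1]$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for all large $n$, then $\limsup_na_n\le b$.*
2. ([25]) *If $X$ is uniformly convex and $B\subset X$ is bounded, then there is a continuous strictly increasing function $G$ with $G(0)=0$ such that, for $x,y\in B$ and $\lambda\in[0,1]$,*
$$\|(1-\lambda)x+\lambda y\|^2\le(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)G(\|x-y\|).$$
3. ([10]) *If $X$ is not reflexive, then some element of $X^*$ does not attain its norm.*
4. ([3]) *Let $b_k\in X$ and $\psi_k\in X^*$ be such that $\|b_k\|$, $\|\psi_k\|$, and $\langle b_k,\psi_k\rangle$ all tend to $1$. Then there are unit vectors $a_k$ and $j_k\in Ja_k$ with $a_k-b_k\to0$ and $j_k-\psi_k\to0$.*

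All ultrafilters below are free ultrafilters on $\mathbb N$.

*Remark 5* A bounded sequence $\{z_n\}$ in a reflexive space has a weak limit $z$ along each ultrafilter $\mathcal U$. The weak topology is metrizable on bounded subsets of the closed span of $\{z_n\}$. Hence, given sets $A_k\in\mathcal U$, there are $n_1<n_2<\cdots$ with $n_k\in A_k$ and $z_{n_k}\rightharpoonup z$.

A mapping $T:C\to C$ with nonempty fixed point set $\operatorname{Fix}(T)$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\operatorname{Fix}(T)$. It is *strongly quasi-nonexpansive* (compare [4]) if, in addition, $z_n-Tz_n\to0$ whenever $\{z_n\}$ is bounded and $\|z_n-p\|-\|Tz_n-p\|\to0$ for some $p\in\operatorname{Fix}(T)$. We say that $I-T$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$.

The fixed point set of a quasi-nonexpansive mapping is closed. If $x$ lies on the segment between fixed points $p$ and $q$, then the triangle inequality forces $\|Tx-p\|=\|x-p\|$ and $\|Tx-q\|=\|x-q\|$. Hence $\operatorname{Fix}(T)$ is convex if $T$ is strongly quasi-nonexpansive or $X$ is strictly convex.

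## 3 Main results

When $X$ is smooth, we associate with the contraction $h$ the upper-level bifunction
$$f(x,y):=\langle x-h(x),J(y-x)\rangle\qquad(x,y\in C).$$
It is continuous and satisfies
$$f(x,y)+f(y,x)\le-(1-\kappa)\|x-y\|^2.\tag{3.1}$$
So $\mathrm{EP}(f,F)$ has at most one element. In a Hilbert space this element exists and is the fixed point of $P_F\circ h$.

In general $\mathrm{EP}(f,F)$ can be empty. Indeed, when $C=X$, solvability for all constant $h$ yields a nonexpansive retraction onto $F$, and such a retraction need not exist [18]. Solvability will therefore be part of our conclusions.

### 3.1 Some preliminaries on asymptotic centers

Let $\{v_n\}\subset C$ be bounded. An *asymptotic center* of $\{v_n\}$ is a minimizer of $\limsup_n\|v_n-\cdot\|$ over $C$. We denote by $\omega_\Delta\{v_n\}$ the set of all asymptotic centers of subsequences of $\{v_n\}$. The use of these points as substitutes for weak limits goes back to Lim [11]; see also [22].

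For an ultrafilter $\mathcal U$, put
$$\Phi(y):=\lim_{\mathcal U}\|v_n-y\|^2\qquad(y\in X).$$
This function is convex, continuous, and coercive. We write $\Phi'(z;e):=\lim_{t\downarrow0}(\Phi(z+te)-\Phi(z))/t$.

**Definition 6** A point $z\in C$ is a *smooth center of $\{v_n\}$ along $\mathcal U$* if $\Phi'(z;z-y)\le0$ for all $y\in C$. Equivalently, for each $y\in C$,
$$\lim_{\mathcal U}\|v_n-z+t(y-z)\|^2\le\Phi(z)+o(t)\qquad\text{as }t\downarrow0.\tag{3.2}$$

A smooth center minimizes $\Phi$ over $C$, because $\Phi'(z;y-z)\ge-\Phi'(z;z-y)\ge0$. We give two sources of smooth centers. The first uses the technique of minimizing and differentiating such a function, which is familiar from [19].

**Lemma 7** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Then $\{v_n\}$ has a smooth center $z$ along $\mathcal U$. Moreover, given $A_k\in\mathcal U$, there is a subsequence with $n_k\in A_k$ for which $z$ is an asymptotic center of $\{v_{n_k}\}$.*

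*Proof* By reflexivity, $\Phi$ attains its minimum over $C$ at some $z$. Let $\varphi$ be the weak limit of $J(v_n-z)$ along $\mathcal U$. By (2.1) and the uniform continuity of $J$, we have $\Phi'(z;e)=-2\langle e,\varphi\rangle$ for all $e\in X$. Minimality gives $\langle y-z,\varphi\rangle\le0$ for $y\in C$, so $z$ is a smooth center.

By Remark 5, we can choose a subsequence with $n_k\in A_k$ and $J(v_{n_k}-z)\rightharpoonup\varphi$. For $y\in C$,
$$\|v_{n_k}-y\|^2\ge\|v_{n_k}-z\|^2+2\langle z-y,J(v_{n_k}-z)\rangle,$$
and the last term has a nonnegative limit. □

The second source is Opial's property of the dual space. Related links between Opial-type conditions, duality mappings, and dual spaces appear in [6, 17]. We prove the form that we need.

**Lemma 8** *For a real Banach space $X$, the following are equivalent:*

- (i) *$X$ is reflexive and $X^*$ has Opial's property;*
- (ii) *if $\{a_k\}$ is bounded, $\omega_w\{a_k\}\subset\{0\}$, and $j_k\in Ja_k$, then $j_k\to0$ in the weak\* topology.*

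*Proof* (i)⇒(ii) By reflexivity, $a_k\rightharpoonup0$. If (ii) fails, then along a subsequence $j_k\rightharpoonup\varphi\ne0$ and $\|a_k\|=\|j_k\|\to r>0$. This gives the contradiction
$$r^2=\lim_k\langle a_k,j_k-\varphi\rangle\le r\liminf_k\|j_k-\varphi\|<r\liminf_k\|j_k\|=r^2.$$

(ii)⇒(i) Suppose that $X$ is not reflexive. Choose a unit functional $\varphi$ that does not attain its norm. Lemma 4(4) gives unit vectors $a_k$ and $j_k\in Ja_k$ with $j_k\to\varphi$. Then $\langle a_k,\varphi\rangle\to1$, so $\varphi$ would attain its norm at any weak cluster point of $\{a_k\}$. Hence $\omega_w\{a_k\}=\varnothing$, and (ii) fails. Thus $X$ is reflexive.

Now suppose that $X^*$ fails Opial's property. Then there are $\varphi_n\rightharpoonup\varphi$, a point $\psi\ne\varphi$, and an ultrafilter $\mathcal U$ such that $\tau(\chi):=\lim_{\mathcal U}\|\varphi_n-\chi\|$ satisfies $\tau(\psi)\le\tau(\varphi)$. The function $\tau$ attains its minimum on $X^*$, and therefore has a minimizer $\chi_0\ne\varphi$. Note that $\tau(\chi_0)\ge\|\varphi-\chi_0\|>0$. After a translation and a scaling, we may assume that
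$$\varphi_n\rightharpoonup\varphi\ne0,\qquad 1=\tau(0)\le\tau(\chi)\quad\text{for all }\chi\in X^*.$$

Let $Y\subset X^*$ be a finite-dimensional subspace. Nearest points to $\varphi_n$ in $Y$ converge along $\mathcal U$, so $\lim_{\mathcal U}d(\varphi_n,Y)=1$. By the Hahn–Banach theorem, $d(\varphi_n,Y)$ is the norm of the restriction of $\varphi_n$ to the common kernel of $Y$.

We can therefore choose inductively increasing finite sets $D_k$ in the unit ball of $X^*$, increasing indices $n_k$, and unit vectors $b_k$ such that:

- $\max_{\chi\in D_k}\langle x,\chi\rangle\ge\|x\|/2$ for all $x\in\operatorname{span}\{b_1,\dots,b_{k-1}\}$;
- every member of $D_k$ vanishes at $b_k$;
- $1-1/k<\langle b_k,\varphi_{n_k}\rangle\le\|\varphi_{n_k}\|<1+1/k$.

A weak cluster point of $\{b_k\}$ lies in the closed span of $\{b_k\}$ and is annihilated by $\bigcup_kD_k$. By the first property it is zero. Lemma 4(4) now gives $a_k\rightharpoonup0$ and $j_k\in Ja_k$ with $j_k\rightharpoonup\varphi\ne0$, contrary to (ii). □

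**Lemma 9** *Let $X$ be reflexive, and let $X^*$ have Opial's property. Then the weak limit $z$ of $\{v_n\}$ along $\mathcal U$ is a smooth center along $\mathcal U$.*

*Proof* We have $z\in C$, since $C$ is weakly closed. Suppose that $\Phi'(z;-e)>2c>0$ for some $e\in X$. By convexity, each of the sets
$$A_k:=\bigl\{n:\|v_n-z+e/k\|^2-\|v_n-z\|^2>2c/k\bigr\}$$
belongs to $\mathcal U$. Choose $n_k\in A_k$ with $v_{n_k}\rightharpoonup z$. Then $a_k:=v_{n_k}-z+e/k\rightharpoonup0$, whereas (2.1) gives $\langle e,j_k\rangle>c$ for $j_k\in Ja_k$. This contradicts Lemma 8. □

### 3.2 On Halpern-type sequences in smooth Banach spaces

The following lemma is the main step. It makes no assumption on the geometry of $X$.

**Lemma 10** *Let $\{x_n\}$ be a Halpern-type sequence in a real Banach space, and let $p_0\in F$. Suppose that $\{v_n\}$ has a smooth center in $F$ along every ultrafilter $\mathcal U$ with $\lim_{\mathcal U}\delta_n(p_0)=0$. Then $\{x_n\}$ is relatively compact and $d(x_n,F)\to0$.*

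*Proof* Let $\mathcal K$ be the family of convex hulls of nonempty finite subsets of $F$, and put
$$\rho:=\inf_{K\in\mathcal K}\ \limsup_{n\to\infty}d(x_n,K).$$
The members of $\mathcal K$ are compact subsets of $F$, so it suffices to prove that $\rho=0$. Suppose that $\rho>0$, and write
$$y_n(\theta):=\theta h(u_n)+(1-\theta)v_n.$$

*Step 1: If $\lim_{\mathcal U}\delta_n(p_0)=0$, then $\lim_{\mathcal U}\|y_n(\theta)-z\|<\rho$ for some $z\in F$ and $\theta\in(0,1)$.*

For $K\in\mathcal K$, nearest points to $x_n$ in $K$ converge along $\mathcal U$. Hence
$$\inf_{q\in F}\lim_{\mathcal U}\|x_n-q\|\le\rho.\tag{3.3}$$
Let $z\in F$ be a smooth center along $\mathcal U$. Since $z$ minimizes $\Phi$ over $C$, it follows from (H3) and (3.3) that $\Phi(z)\le\rho^2$.

Fix $\kappa'\in(\kappa,1)$. By (H3) and (3.3), there is $q\in F$ with $\lim_{\mathcal U}\|h(u_n)-h(q)\|\le\kappa'\rho$. With $t:=\theta/(1-\theta)$, we have
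$$y_n(\theta)-z=(1-\theta)\bigl(v_n-z+t(h(q)-z)\bigr)+\theta\bigl(h(u_n)-h(q)\bigr).$$
Apply (3.2) with $y=h(q)$. Since $\rho>0$, we obtain
$$\lim_{\mathcal U}\|y_n(\theta)-z\|\le(1-\theta)\bigl(\rho^2+o(\theta)\bigr)^{1/2}+\theta\kappa'\rho=\rho-(1-\kappa')\rho\theta+o(\theta).$$
This is less than $\rho$ for small $\theta>0$.

*Step 2: There are $K\in\mathcal K$, $r\in[0,\rho)$, and $\theta_0,\varepsilon>0$ such that every large $n$ satisfies at least one of the following:*

- (I) $d(y_n(\theta),K)\le r$ for some $\theta\in[\theta_0,1]$;
- (II) $\delta_n(p_0)\ge\varepsilon$.

By Step 1, every ultrafilter contains a set of one of the forms
$$\{n:\|y_n(\theta)-z\|\le r\},\qquad\{n:\delta_n(p_0)\ge\varepsilon\},$$
where $z\in F$, $\theta\in(0,1)$, $0\le r<\rho$, and $\varepsilon>0$. Finitely many sets of these forms cover all large integers. Otherwise their complements, together with the cofinite sets, would have the finite intersection property and would extend to an ultrafilter containing none of them.

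Take $K\in\mathcal K$ containing the finitely many points $z$ in such a cover. Then take the largest $r$ and the smallest $\theta$ and $\varepsilon$ that occur. Parameters that do not occur can be chosen arbitrarily.

*Step 3: We show that $\limsup_nd(x_n,K)\le r$.*

Let $\eta>0$ and $M:=\sup_n\|h(u_n)-p_0\|$. Define
$$V(x):=(d(x,K)-r)_+,\qquad E(x):=V(x)+\eta\|x-p_0\|.$$
Both functions are convex and Lipschitz. Since $K\subset F$, conditions (H3) and (H4) give
$$V(v_n)\le V(x_n),\qquad E(v_n)\le E(x_n)-\eta\delta_n(p_0),\qquad E(w_n)\le E(y_n).$$
We claim that, for all large $n$,
$$E(y_n)\le(1-\alpha_n)E(x_n)+\alpha_n\eta M.\tag{3.4}$$

In case (I) we may assume that $\alpha_n\le\theta_0$. Then
$$y_n=\frac{\alpha_n}{\theta}y_n(\theta)+\Bigl(1-\frac{\alpha_n}{\theta}\Bigr)v_n,\qquad V(y_n(\theta))=0.$$
Hence $V(y_n)\le(1-\alpha_n)V(x_n)$. Also $\|y_n-p_0\|\le(1-\alpha_n)\|x_n-p_0\|+\alpha_nM$, and (3.4) follows.

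In case (II) we have $E(v_n)\le E(x_n)-\eta\varepsilon$. Since $E(y_n)-E(v_n)\to0$ and $\alpha_nE(x_n)\to0$, inequality (3.4) again holds for large $n$.

By (H2), convexity, and (3.4),
$$E(x_{n+1})\le(1-\gamma_n)E(x_n)+\gamma_n\eta M$$
for all large $n$. Lemma 4(1) gives $\limsup_nV(x_n)\le\eta M$. Letting $\eta\downarrow0$, we get $\limsup_nd(x_n,K)\le r<\rho$, which contradicts the definition of $\rho$. □

We next identify the limit. The symmetrization in the proof is in the spirit of Bénilan's doubling of variables for accretive evolution equations [2].

**Lemma 11** *Let $X$ be smooth, and let $\{x_n\}$ be a relatively compact Halpern-type sequence with $d(x_n,F)\to0$. Then $\mathrm{EP}(f,F)$ consists of one point $x^*$, and $x_n\to x^*$.*

*Proof* By (H3), both $\|u_n-x_n\|$ and $\|v_n-x_n\|$ are at most $2d(x_n,F)$. Hence $u_n-x_n$, $v_n-x_n$, and $y_n-x_n$ tend to zero.

Fix $p\in F$. By relative compactness and the continuity of $(x,y)\mapsto\langle y,Jx\rangle$,
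$$\varepsilon_n(p):=\langle h(u_n)-v_n,J(y_n-p)\rangle-f(x_n,p)\to0.$$
Apply (2.1) to $y_n-p=(v_n-p)+\alpha_n(h(u_n)-v_n)$ and use (H2)–(H4). This gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\gamma_n\bigl(f(x_n,p)+\varepsilon_n(p)\bigr).\tag{3.5}$$

Let $L$ be the compact closure of $\{x_n\}$. For large $N$, let $\mu_N$ be the probability measure on $L$ that assigns mass $\gamma_n/\sum_{i\le N}\gamma_i$ to $x_n$ for each $n\le N$. A subsequence of $\{\mu_N\}$ converges weak\* to a probability measure $\mu$. Since $d(x_n,F)\to0$ and $\sum_n\gamma_n=\infty$, the measure $\mu$ is carried by $L\cap F$.

Sum (3.5) over $n\le N$, divide by $\sum_{n\le N}\gamma_n$, and pass to the limit. We obtain
$$\int f(x,p)\,d\mu(x)\ge0\qquad\text{for all }p\in F.\tag{3.6}$$
Integrating in $p$ with respect to $\mu$ and using (3.1), we find that
$$0\le\iint\bigl(f(x,p)+f(p,x)\bigr)\,d\mu(x)\,d\mu(p)\le-(1-\kappa)\iint\|x-p\|^2\,d\mu(x)\,d\mu(p).$$
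So $\mu$ is concentrated at a single point $x^*\in F$. By (3.6), $x^*\in\mathrm{EP}(f,F)$, and it is the only element by (3.1).

The sequence $\{x_n\}$ is relatively compact and its strong cluster points lie in $F$, so $\liminf_nf(x^*,x_n)\ge0$. By (3.1) and (3.5),
$$\|x_{n+1}-x^*\|^2\le\bigl(1-2(1-\kappa)\gamma_n\bigr)\|x_n-x^*\|^2+2\gamma_n\bigl(\varepsilon_n(x^*)-f(x^*,x_n)\bigr).$$
Lemma 4(1) gives $x_n\to x^*$. □

These two lemmas give our general criterion.

**Theorem 12** *For a Halpern-type sequence in a smooth Banach space, the following are equivalent:*

- (a) *$\{x_n\}$ converges strongly to a point of $F$;*
- (b) *$\{v_n\}$ has a smooth center in $F$ along every ultrafilter;*
- (c) *there is $p_0\in F$ such that $\{v_n\}$ has a smooth center in $F$ along every ultrafilter $\mathcal U$ with $\lim_{\mathcal U}\delta_n(p_0)=0$.*

*In this case the limit is the unique element of $\mathrm{EP}(f,F)$.*

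*Proof* If $x_n\to x^*\in F$, then $v_n\to x^*$ by (H3). Thus $\Phi=\|x^*-\cdot\|^2$ along every ultrafilter, and $x^*$ is a smooth center. The implication (b)⇒(c) is trivial. The rest follows from Lemmas 10 and 11. □

**Theorem 13** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. For a Halpern-type sequence in $X$, the following are equivalent:*

- (a) *$\{x_n\}$ converges strongly to a point of $F$;*
- (b) *$\omega_\Delta\{v_n\}\subset F$;*
- (c) *$\omega_\Delta\{v_{n_k}\}\subset F$ for every subsequence such that $\delta_{n_k}(p)\to0$ for some $p\in F$.*

*In this case the limit is the unique element of $\mathrm{EP}(f,F)$.*

*Proof* The only asymptotic center of a convergent sequence in $C$ is its limit, so (a)⇒(b)⇒(c).

Assume (c), fix $p_0\in F$, and let $\lim_{\mathcal U}\delta_n(p_0)=0$. Apply Lemma 7 with $A_k:=\{n:\delta_n(p_0)<1/k\}$. The resulting smooth center belongs to $F$ by (c). Theorem 12 now applies. □

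We apply this to a bilevel problem. For $T:C\to C$, let
$$g(x,y):=\langle x-Tx,J(y-x)\rangle.$$
Taking $y=Tx$ shows that $\mathrm{EP}(g,C)=\operatorname{Fix}(T)$. We consider the following inequality from [13]:

(L) $\limsup_n\|z_n-Tz\|\le\limsup_n\|z_n-z\|$ for all $z\in C$ and all bounded $\{z_n\}\subset C$ with $z_n-Tz_n\to0$.

It holds for nonexpansive mappings. More generally, it holds under condition (E) of [5], which requires $\|x-Ty\|\le c\|x-Tx\|+\|x-y\|$ for some constant $c$ and all $x,y\in C$. Such mappings need not be continuous.

**Theorem 14** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let $T:C\to C$ satisfy* (L) *and have a fixed point, and let $h:C\to C$ be a contraction. Assume that*

- (i) *$\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;*
- (ii) *$\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,1)$.*

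*Choose $x_1\in C$ and define*
$$v_n:=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad x_{n+1}:=\alpha_nh(x_n)+(1-\alpha_n)v_n.$$
*Then $\mathrm{EP}(f,\mathrm{EP}(g,C))$ has exactly one element, and $\{x_n\}$ converges strongly to it.*

*Proof* Constant sequences in (L) show that $T$ is quasi-nonexpansive. Hence $F:=\operatorname{Fix}(T)$ is closed and convex, and $\{x_n\}$ is a Halpern-type sequence with $u_n=x_n$, $w_n=y_n$, and $\beta_n=0$.

Let $p\in F$ and $\delta_{n_k}(p)\to0$. By Lemma 4(2),
$$\lambda_n(1-\lambda_n)G(\|x_n-Tx_n\|)\le\|x_n-p\|^2-\|v_n-p\|^2.$$
So $x_{n_k}-Tx_{n_k}\to0$ and $v_{n_k}-x_{n_k}\to0$.

Every $z\in\omega_\Delta\{v_{n_k}\}$ is therefore an asymptotic center of a subsequence of $\{x_{n_k}\}$. By (L), $Tz$ is an asymptotic center of the same subsequence. Asymptotic centers are unique by Lemma 4(2), so $Tz=z$. Theorem 13 gives the conclusion. □

*Remark 15* Theorem 14 applies to $L^p$ for all $1<p<\infty$. Unlike the results in [1, 20, 21], it does not require $T$ to be nonexpansive or continuous. Unlike those in [15], it does not require a weakly sequentially continuous duality mapping.

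### 3.3 On the spaces in which weak cluster points suffice

We begin with two obstructions. In both lemmas, $\{\alpha_n\}\subset(0,1)$ is any given sequence with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, and $s_n:=\sum_{i<n}\alpha_i$. We construct sequences of the form
$$x_{n+1}=\alpha_nu+(1-\alpha_n)v_n.\tag{3.7}$$
If $\|v_n-p\|\le\|x_n-p\|$ for all $n$ and all $p\in F$, then (3.7) is of Halpern type, with $C=X$, $h\equiv u$, $u_n=x_n$, $w_n=y_n$, and $\beta_n=0$.

**Lemma 16** *If $X$ is not smooth, then there is a divergent Halpern-type sequence with respect to a segment $F$ such that $\{v_n\}\subset F$.*

*Proof* Choose a unit vector $e$ and distinct $\varphi_1,\varphi_2\in Je$. These functionals are linearly independent, so there is $u\in X$ with $\langle u,\varphi_1\rangle=2$ and $\langle u,\varphi_2\rangle=-2$.

Put $F:=\{te:|t|\le1\}$, $t_n:=\sin s_n$, $v_n:=t_ne$, and $x_1:=v_1$. Define $x_{n+1}$ by (3.7). Since $|t_n|\le1$ and $|t_{n+1}-t_n|\le\alpha_n$, we have
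$$\begin{aligned}
\langle x_{n+1}-te,\varphi_1\rangle&=2\alpha_n+(1-\alpha_n)t_n-t\ge t_{n+1}-t,\\
-\langle x_{n+1}-te,\varphi_2\rangle&=2\alpha_n-(1-\alpha_n)t_n+t\ge t-t_{n+1}.
\end{aligned}$$
Thus $\|v_{n+1}-te\|\le\|x_{n+1}-te\|$ for all $t$. Finally, $x_{n+1}-v_n\to0$, and $\{t_n\}$ diverges because $s_n\to\infty$ with increments tending to zero. □

For the second obstruction, consider the following property of a mapping $T:X\to X$.

(P) $T$ is continuous, $T0=0$, and $\|Tx\|<\|x\|$ for $x\ne0$. Moreover, every bounded sequence $\{z_n\}$ with $\|z_n\|-\|Tz_n\|\to0$ satisfies $z_n-Tz_n\to0$ and $\omega_w\{z_n\}\subset\{0\}$.

If $T$ satisfies (P), then $\operatorname{Fix}(T)=\{0\}$, $T$ is strongly quasi-nonexpansive, and $I-T$ is demiclosed at zero.

**Lemma 17** *Suppose that $X$ is not reflexive or that $X^*$ fails Opial's property. Then there are $u,x_1\in X$ and a mapping $T$ satisfying* (P) *such that the sequence* (3.7) *with $v_n=Tx_n$ does not converge strongly, although $\omega_w\{v_n\}\subset\{0\}$.*

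*Proof* Statement (ii) of Lemma 8 fails. Passing to a subsequence and normalizing, we find $u\in X$, unit vectors $\xi_k$, and $\varphi_k\in J\xi_k$ such that
$$\omega_w\{\xi_k\}\subset\{0\},\qquad\langle u,\varphi_k\rangle\ge1\quad\text{for all }k.$$

*The sequence.* Put $k(n):=1+\lfloor s_n/\pi\rfloor$, $\alpha_0:=1$, and $x_1:=u$. Inductively, choose $t_n$ with
$$\tfrac14|\sin s_n|<t_n<\tfrac14\bigl(|\sin s_n|+\alpha_{n-1}\bigr),$$
put $v_n:=t_n\xi_{k(n)}$, and define $x_{n+1}$ by (3.7). By avoiding finitely many values of $t_n$, we arrange that $x_{n+1}\notin\{0,x_1,\dots,x_n\}$.

We have $t_n<1/2$ and $\|x_1\|\ge1$. Testing with $\varphi_{k(n)}$ gives
$$\|x_{n+1}\|\ge\alpha_n+(1-\alpha_n)t_n>t_n+\alpha_n/2>t_{n+1}.$$
Hence $\|v_n\|<\|x_n\|$ for all $n$.

The curve $s\mapsto|\sin s|\,\xi_{1+\lfloor s/\pi\rfloor}$ is $1$-Lipschitz, so $v_{n+1}-v_n\to0$. Since $x_{n+1}-v_n\to0$, we also have $x_n-v_n\to0$. It follows that $\liminf_n\|x_n\|=0$ and $\limsup_n\|x_n\|=1/4$. Since $k(n)\to\infty$ and $\{t_n\}$ is bounded,
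$$\omega_w\{x_n\}=\omega_w\{v_n\}\subset\{0\}.$$

*The mapping.* The points $x_n$ are distinct and nonzero, and they have no nonzero cluster point. So we can choose $r_n\in(0,1/n)$ smaller than one third of the distance from $x_n$ to $\{0\}\cup\{x_i:i\ne n\}$. The closed balls $B_n$ with center $x_n$ and radius $r_n$ are disjoint, and every nonzero point has a neighborhood meeting only finitely many of them. Define
$$Tx:=\begin{cases}\bigl(1-\|x-x_n\|/r_n\bigr)v_n&\text{if }x\in B_n,\\0&\text{if }x\notin\bigcup_nB_n.\end{cases}$$
Then $Tx_n=v_n$. For $x\in B_n$, we have
$$\|x\|-\|Tx\|\ge\|x_n\|-\max\{r_n,t_n\}>0.\tag{3.8}$$
Since $\|v_n-Tx\|=\|v_n\|-\|Tx\|$, we also have
$$\|x-Tx\|\le\|x\|-\|Tx\|+2\|x-v_n\|.\tag{3.9}$$
By (3.8), $\|Tx\|<\|x\|$ for $x\ne0$. So $T$ is continuous at $0$, and it is continuous elsewhere by construction.

Let $\|z_i\|-\|Tz_i\|\to0$. The terms $z_i$ outside the balls tend to zero, if there are infinitely many. By (3.8), each ball contains only finitely many terms. So the remaining terms lie in balls $B_{n_i}$ with $n_i\to\infty$, and they satisfy $z_i-v_{n_i}\to0$. Together with (3.9) and $\omega_w\{v_n\}\subset\{0\}$, this proves (P). □

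We can now determine exactly where the equivalence in Theorem 3 holds.

**Theorem 18** *For a real Banach space $X$, the following are equivalent:*

- (i) *$X$ is reflexive and smooth, and $X^*$ has Opial's property;*
- (ii) *for every Halpern-type sequence in $X$, statements* (a), (b), *and* (c) *of Theorem 3 are equivalent;*
- (iii) *every Halpern-type sequence in $X$ with $\omega_w\{v_n\}\subset F$ converges strongly.*

*When these hold, the limit in* (iii) *is the unique element of $\mathrm{EP}(f,F)$.*

*Proof* Assume (i). The implications (a)⇒(b)⇒(c) of Theorem 3 hold in every space. Assume (c), fix $p_0\in F$, and let $\lim_{\mathcal U}\delta_n(p_0)=0$. Let $z$ be the weak limit of $\{v_n\}$ along $\mathcal U$.

By Remark 5, there is a subsequence with $v_{n_k}\rightharpoonup z$ and $\delta_{n_k}(p_0)\to0$. Hence $z\in F$. By Lemma 9, $z$ is a smooth center along $\mathcal U$. Theorem 12 gives (a) and identifies the limit. This proves (ii).

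Clearly (ii) implies (iii). Finally, (iii) implies (i) by Lemmas 16 and 17. □

The same condition governs the classical iteration of a single mapping.

**Theorem 19** *Let $X$ be a smooth Banach space. Fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, and consider Halpern's iteration*
$$x_{n+1}:=\alpha_nu+(1-\alpha_n)Tx_n.\tag{3.10}$$
*The following are equivalent:*

- (i) *$X$ is reflexive and $X^*$ has Opial's property;*
- (ii) *for every nonempty closed convex $C\subset X$, every strongly quasi-nonexpansive $T:C\to C$ with $I-T$ demiclosed at zero, and all $u,x_1\in C$, the sequence* (3.10) *converges strongly to a fixed point of $T$;*
- (iii) *statement* (ii) *holds for $C=X$ and continuous $T$.*

*Proof* Assume (i). The sequence (3.10) is of Halpern type with respect to $F:=\operatorname{Fix}(T)$, with $v_n=Tx_n$. If $\delta_{n_k}(p)\to0$ for some $p\in F$, then $x_{n_k}-Tx_{n_k}\to0$. Hence $\omega_w\{v_{n_k}\}=\omega_w\{x_{n_k}\}\subset F$, and Theorem 18 gives (ii).

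Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 17. □

**Corollary 20** *The conditions of Theorem 18 hold:*

1. *in a finite-dimensional space if and only if it is smooth;*
2. *in a uniformly convex and uniformly smooth space if and only if it has Opial's property;*
3. *in every separable reflexive space after a suitable equivalent renorming.*

*Proof* Statement (1) is immediate.

For (2), suppose that $X^*$ has Opial's property, and let $v_n\rightharpoonup z$ and $y\neq z$. Choose $\mathcal U$ along which $\|v_n-y\|$ tends to its lower limit. By Lemma 9 with $C=X$, the point $z$ minimizes $\Phi$. By Lemma 4(2), it is the only minimizer. Thus $\Phi(z)<\Phi(y)$, and $X$ has Opial's property. The converse follows by exchanging $X$ and $X^*$.

For (3), van Dulst [24] proved that every separable Banach space has an equivalent norm with Opial's property. Let $|\cdot|$ be such a norm on $X^*$, and let $\{b_i\}$ be dense in the unit ball of $X$. The equivalent norm
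$$\varphi\mapsto\Bigl(|\varphi|^2+\sum_{i=1}^\infty2^{-i}\langle b_i,\varphi\rangle^2\Bigr)^{1/2}$$
is strictly convex. It has Opial's property because the added sum is nonnegative and tends to zero along weakly null sequences. By reflexivity it is the dual of an equivalent norm on $X$, which is therefore smooth. □

*Remark 21* The condition in Theorem 18 differs from two familiar ones.

(a) It does not imply that some duality mapping is weakly sequentially continuous. The space $\ell^2\oplus_2\ell^4$ satisfies our condition, since its dual is $\ell^2\oplus_2\ell^{4/3}$. Let $\{e_n\}$ be the unit vector basis of $\ell^4$. If a duality mapping with some gauge were weakly sequentially continuous, then $\limsup_n\|(0,e_n)-y\|$ would depend only on $\|y\|$; see [12]. However, it equals $2^{1/2}$ for unit vectors $y$ in the first summand and $2^{1/4}$ for those in the second.

(b) It does not imply Opial's property for $X$ itself. Give $X=\mathbb R\times\ell^2$ the norm whose dual norm is
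$$(s,y)\mapsto\tfrac12\Bigl(|s|+\|y\|+\sqrt{s^2+\|y\|^2}\Bigr).$$
The dual norm is strictly convex and has Opial's property, so Theorem 18 applies. On the other hand, $\|(t,e_n)\|=1$ for $|t|\le1/2$, where $\{e_n\}$ is now the basis of $\ell^2$. So $\{((-1)^n/4,e_n)\}$ is a Fejér sequence with respect to $F=[-1/4,1/4]\times\{0\}$. Its weak cluster points lie in $F$, but it does not converge weakly. In this space the strong convergence principle for Halpern-type sequences holds, while the weak convergence principle for Fejér sequences fails.

### 3.4 On Halpern's iteration in $L^p$

The mapping of Lemma 17 is built for one parameter sequence and one starting point. In $L^p$, a single mapping works for all of them. The construction starts from asymmetric two-valued functions, as in Opial's example [16].

**Theorem 22** *Let $X=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. There exist $u\in X$, $m>0$, and a continuous strongly quasi-nonexpansive mapping $T:X\to X$, with $\operatorname{Fix}(T)=\{0\}$ and $I-T$ demiclosed at zero, such that the following holds. For every $x_1\in X$ and every $\{\alpha_n\}\subset[0,1]$, the sequence* (3.10) *satisfies*
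$$\|x_n\|\ge\tfrac12\min\{\|x_1\|,m\}\qquad\text{for all }n.$$
*If $\sum_n\alpha_n=\infty$, then $\liminf_n\|x_n\|\ge m/2$.*

*Proof* We work in the isometric space $L^p([0,1]^2)$.

*Step 1: A weakly null curve.* Let $a_0,a_1,\dots$ be independent random variables on $[0,1]$. Each takes the value $2c$ with probability $1/3$ and the value $-c$ with probability $2/3$, where $c>0$ is chosen so that $\|a_k\|_p=1$. They have mean zero. For $s\ge0$, put
$$\xi_s(\omega,t):=a_{\lfloor s+t\rfloor}(\omega),\qquad\Gamma:=\{\xi_s:s\ge0\}.$$
Then $\|\xi_s\|=1$ and
$$\|\xi_s-\xi_{s'}\|^p=\|a_0-a_1\|_p^p\,\min\{|s-s'|,1\}.$$
So the curve is uniformly continuous. By Jensen's inequality, $\|a_0-a_1\|_p\ge1$, and hence
$$\|\xi_s-\xi_{s'}\|\ge\min\{|s-s'|,1\}.\tag{3.11}$$
The functions $\xi_s$ are uniformly bounded, and $\xi_s$ and $\xi_{s'}$ are orthogonal in $L^2$ when $|s-s'|\ge1$. Hence $\xi_s\rightharpoonup0$ as $s\to\infty$.

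The integral of $J\xi_s=|\xi_s|^{p-2}\xi_s$ equals $c^{p-1}(2^{p-1}-2)/3$, which is nonzero because $p\ne2$. Let $u$ be the constant function $1$ or $-1$, with the sign chosen so that
$$m:=\langle u,J\xi_s\rangle\in(0,1].$$
This number does not depend on $s$.

*Step 2: Recovering the parameter.* For $x\in X$, define
$$S(x):=\sup_{s\ge0}\Bigl(s-\|x-\xi_s\|-8s\bigl(\|x-\xi_s\|-\tfrac18\bigr)_+\Bigr)_+.$$
Only parameters with $\|x-\xi_s\|<1/4$ contribute. By (3.11), the parameters that contribute on a given ball of radius $1/8$ form a bounded set. Hence $S$ is finite and locally Lipschitz. We claim that
$$|S(x)-s|\le\|x-\xi_s\|\qquad\text{whenever }\|x-\xi_s\|\le1/8.\tag{3.12}$$
The term with parameter $s$ gives the lower bound for $S(x)$. For a contributing parameter $s'$, inequality (3.11) gives $s'-s\le\|x-\xi_s\|+\|x-\xi_{s'}\|$, which yields the upper bound.

*Step 3: The mapping.* For a unit vector $x$, put
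$$q(x):=e^{-S(x)}+d(x,\Gamma)\in(0,3],\qquad Rx:=\xi_{S(x)+e^{-S(x)}}.$$
By (3.12), $q(\xi_s)=e^{-s}$. Therefore
$$q(x)-q(Rx)=d(x,\Gamma)+e^{-S(x)}\bigl(1-\exp(-e^{-S(x)})\bigr)>0.\tag{3.13}$$
Let $\eta:=m/102$, so that $1-\eta q\ge1/2$. For $r\ge0$ and $\|x\|=1$, define
$$T(rx):=r\,\frac{1-\eta q(x)}{1-\eta q(Rx)}\,Rx.$$
Then $T$ is continuous, and
$$r-\|T(rx)\|\ge r\eta\bigl(q(x)-q(Rx)\bigr).\tag{3.14}$$

We verify (P). Let $\|z_n\|=1$, let $\{r_n\}$ be bounded and nonnegative, and suppose that $r_n-\|T(r_nz_n)\|\to0$. Subsequences with $r_n\to0$ cause no difficulty, so assume that $\inf_nr_n>0$. By (3.13) and (3.14),
$$q(z_n)-q(Rz_n)\to0,\qquad d(z_n,\Gamma)\to0,\qquad S(z_n)\to\infty.$$
Choose $\sigma_n$ with $z_n-\xi_{\sigma_n}\to0$. By (3.12), $S(z_n)-\sigma_n\to0$. Thus $z_n\rightharpoonup0$, and uniform continuity of the curve gives $z_n-Rz_n\to0$. Consequently, $r_nz_n\rightharpoonup0$ and $r_nz_n-T(r_nz_n)\to0$.

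*Step 4: A quantity preserved by $T$.* For $r\ge0$ and $\|x\|=1$, put $Q(rx):=rq(x)$, and let $W:=\|\cdot\|-\eta Q$. Then $W$ is positively homogeneous, and
$$W\circ T=W,\qquad\tfrac12\|\cdot\|\le W\le\|\cdot\|.$$
We claim that, for $r,s,\alpha\ge0$,
$$Q(r\xi_s+\alpha u)\le Q(r\xi_s)+51\alpha.\tag{3.15}$$
If $r\le16\alpha$, then the left side is at most $3(r+\alpha)\le51\alpha$. Otherwise, the normalization $x$ of $r\xi_s+\alpha u$ satisfies $\|x-\xi_s\|\le2\alpha/r<1/8$. By (3.12), $q(x)\le e^{-s}+4\alpha/r$. Hence the left side is at most $(r+\alpha)q(x)\le re^{-s}+7\alpha$. This proves (3.15).

Testing with $J\xi_s$ gives $\|r\xi_s+\alpha u\|\ge r+\alpha m$. Together with (3.15), this yields
$$W(r\xi_s+\alpha u)\ge W(r\xi_s)+\alpha m/2.$$
Every value of $T$ has the form $r\xi_s$. Therefore
$$W(x_{n+1})\ge(1-\alpha_n)W(x_n)+\alpha_nm/2.$$
The first assertion follows by induction. The second follows from Lemma 4(1), applied to $(m/2-W(x_n))_+$. □

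## 4 Conclusion

The weak cluster point criterion of [8, 9] holds exactly in the reflexive smooth Banach spaces whose duals have Opial's property. It fails in $L^p[0,1]$ for $1<p<\infty$ and $p\ne2$, even for Halpern's iteration of one continuous strongly quasi-nonexpansive mapping. Replacing weak cluster points by asymptotic centers restores the criterion in all reflexive spaces with a uniformly Gâteaux differentiable norm. The mappings in our counterexamples are only quasi-nonexpansive, so we make no claim that these conditions are necessary for the iteration of a nonexpansive mapping.
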